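# A SHARP SMOOTHNESS THRESHOLD FOR VOLUME-PRESERVING NONLINEAR ICA WITH FEWER CLASSES THAN SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonlinear ICA asks when independent sources can be recovered from a nonlinear mixture. Yang et al. (2022) proposed that, for volume-preserving mixing, two classes of data suffice however many sources there are. We determine how far volume preservation can reduce the number of classes. Consider $n$ sources, $m<n$ classes, positive source densities of class $C^\beta$, and mixing and estimating functions that are volume-preserving $C^r$ diffeomorphisms, $r\ge1$. The critical smoothness is $\max\{r,\,1+r/\lceil n/m\rceil\}$ if $m\le n-2$, and $r+1$ if $m=n-1$. When $\beta$ is above it, no choice of densities is identifiable, even if the densities are known. When $\beta$ is below it, we construct densities that are identifiable even if they are unknown. In particular, for $C^1$ mixing and $n\ge3$, identification without any labels is possible for $\beta<1+1/n$ and impossible for $\beta>1+1/n$. It also follows that the two-class theorems of Yang et al. fail for $n\ge3$.

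## 1 INTRODUCTION

In nonlinear independent component analysis (ICA), the data are an unknown invertible function of $n$ independent sources, and the task is to undo this function. Independence alone does not determine the answer (Hyvärinen & Pajunen, 1999). The usual remedy is to observe several classes in which the sources have different distributions. The standard guarantees need a number of classes that grows linearly in $n$ (Hyvärinen et al., 2019; Khemakhem et al., 2020).

Yang et al. (2022), building on Sorrenson et al. (2020), suggested trading classes for a condition on the mixing function. Their theorems state that two concentric Gaussian classes identify a twice differentiable volume-preserving mixing. They also expected that still weaker conditions would suffice.

This paper finds the limit of that trade. The limit depends on the smoothness $\beta$ of the source densities and the smoothness $r\ge1$ of the mixing function. For $1\le m<n$, put

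$$
\beta^*(n,m,r)=\begin{cases}\max\Big\{r,\ 1+\dfrac{r}{\lceil n/m\rceil}\Big\}, & m\le n-2,\\[2mm] r+1, & m=n-1.\end{cases}\tag{1}
$$

**We prove three results**, all for positive densities and volume-preserving $C^r$ diffeomorphisms.

1) *A lower bound.* If $\beta>\beta^*$, every model with $m$ classes and $C^\beta$ densities has spurious solutions. For $m\le n-2$ this covers densities too rough for the usual construction by flows.

2) *Matching examples.* If $1<\beta<\beta^*$, some models with $C^\beta$ densities are identifiable. For $m\le n-2$ they can be arbitrarily small perturbations of concentric Gaussians. The case $m=1$, in which there are no labels, is included.

3) *The number of classes.* For $C^1$ mixing and $C^{1+\alpha}$ densities, with $0<\alpha<1$ and $1/\alpha$ not an integer, the least number of classes that can give identifiability is $\min\{n-1,\lceil n/\lfloor1/\alpha\rfloor\rceil\}$.

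We do not decide the borderline case $\beta=\beta^*$ when $m\le n-2$.

## 2 BACKGROUNDS

### 2.1 Known Obstructions to Identifiability

With one class, a spurious solution is obtained by making each source Gaussian, rotating, and transforming back (Hyvärinen & Pajunen, 1999). For positive $C^\beta$ densities this is a $C^{\beta+1}$ diffeomorphism, but in general it changes volume.

Buchholz et al. (2022) showed that volume preservation does not repair the one-class problem for twice differentiable densities with bounded gradient. Their spurious solutions are divergence-free flows along the level sets of the density. Such a flow is built from the gradient of the density, so it needs $C^{r+1}$ densities to guarantee a $C^r$ solution. We show that this loss of a full derivative is necessary for $m=n-1$ and avoidable for every smaller $m$.

### 2.2 Known Guarantees with Few Classes

For general mixing, the sufficient variability condition of Hyvärinen et al. (2019) needs $2n+1$ classes. Fewer suffice for special mixing functions. Kivva et al. (2022) use no labels for piecewise affine mixing and Gaussian mixture priors. Montagna & Locatello (2026) use two auxiliary environments for triangular maps.

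The closest positive results use singularities of the density. Barin-Pacela et al. (2024) recover quantized factors from density discontinuities. Manring & Huang (2026) identify real analytic mixings from kinks in a known source density. In both, the density is rougher than the mixing function, so its singularities cannot be erased. Our Lemma 3 follows this principle and accounts for the term $r$ in Eq. 1. The other terms concern densities that are *smoother* than the mixing function, where this principle gives no information.

## 3 THE FRAMEWORK

### 3.1 The Generative Model

For real $t\ge0$, a function is $C^t$ if it has $\lfloor t\rfloor$ continuous derivatives and, when $t$ is not an integer, the highest ones are locally Hölder with exponent $t-\lfloor t\rfloor$.

In class $u\in[m]$, the sources $s\in\mathbb R^n$ have the prior

$$
p_u(s)=\prod_{i=1}^n p_{ui}(s_i).\tag{2}
$$

We speak of *$C^\beta$ priors* if every $p_{ui}$ is a positive $C^\beta$ density on $\mathbb R$. The data are $x=f(s)$, where $f$ is a volume-preserving $C^r$ diffeomorphism from $\mathbb R^n$ onto a Riemannian manifold $\mathcal M$.

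### 3.2 The Estimating Model

An estimating function is a volume-preserving $C^r$ diffeomorphism $g:\mathcal M\to\mathbb R^n$ such that $z=g(x)$ has independent components in every class. Only $h=g\circ f$ matters.

We therefore call $h$ a *solution* if it is a $C^r$ diffeomorphism of $\mathbb R^n$ with $|\det Dh|=1$ and $h(s)$ has independent components in every class. Every solution arises from an estimating function, namely $g=h\circ f^{-1}$. The priors are *$r$-identifiable* if every solution is a point-wise transformation followed by a permutation.

Yang et al. additionally require $z$ to be Gaussian. Our lower bound applies under that requirement too, because its spurious solutions leave every prior unchanged. Our identifiable examples are non-Gaussian, and we assume nothing about the law of $z$ beyond independence.

## 4 THEORETICAL ANALYSIS

Throughout, $1\le m<n$, $r\ge1$ and $K=\lceil n/m\rceil$.

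**Theorem 1 (unidentifiability).** *Suppose $\beta>\beta^*(n,m,r)$ or $\beta\ge r+1$. For any $C^\beta$ priors there is a volume-preserving $C^r$ diffeomorphism $h\ne\mathrm{id}$, equal to the identity outside a compact set, such that $p_u\circ h=p_u$ for all $u$. In particular, the priors are not $r$-identifiable.*

**Remarks.** The proof is in Appendix A. Gaussian priors are smooth, so Theorems 1 and 2 of Yang et al. (2022) fail for every $n\ge3$.

This special case can be checked by hand. Take $p_1=\mathcal N(0,I)$ and $p_2=\mathcal N(0,\mathrm{diag}(1,\frac12,\dots,\frac1n))$, which are concentric and have distinct variance ratios. Euler's rigid-body field

$$
X(s)=(s_2s_3,\,-2s_1s_3,\,s_1s_2,\,0,\dots,0)
$$

has zero divergence and conserves both $\sum_i s_i^2$ and $\sum_i i\,s_i^2$. Its flow preserves volume and both priors, and it mixes the coordinates at small positive times.

The gap in their argument comes from two normalizations. The proof of their Lemma 1 translates $z$ so that the image of the expansion point is zero, and the following remark translates $z$ so that the mean is zero. Their Eq. 20 is therefore established only at the point mapped to the common mean.

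We next describe the examples. Let $\mathcal X$ be the closure of $C_c^\infty(\mathbb R)$ in the uniform $C^\beta$ norm. A property holds for *generic* $\eta\in\mathcal X^n$ if it holds on a countable intersection of dense open sets. Such a set is dense by Baire's theorem.

Given functions $H_1,\dots,H_n$ on $\mathbb R$, write $H_I(s)=\sum_{i\in I}H_i(s_i)$ and $H=H_{[n]}$. Partition $[n]$ into nonempty blocks $I_1,\dots,I_m$ of size at most $K$, and set

$$
p_u\propto\exp(-H-H_{I_u}).\tag{3}
$$

**Theorem 2 (identifiability).** *Suppose $1<\beta<\beta^*(n,m,r)$. Then there exist $r$-identifiable $C^\beta$ priors with $m$ classes. If $m\le n-2$, the priors in Eq. 3 with $H_i(t)=t^2/2+\eta_i(t)$ are $r$-identifiable for generic $\eta\in\mathcal X^n$.*

**Remarks.** The proof is in Appendix B. Volume preservation is essential: by Section 2.1, for $m=1$ and $r\le2$ none of these priors would be identifiable without it.

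The exponent $1+r/K$ has a short explanation. A volume-preserving map transports the values of a density, so it also transports its powers. For real powers this is the basis of temperature steerable flows (Dibak et al., 2021). We use imaginary powers. For a block $I$, every function $e^{\mathrm i\lambda H_I}$ factorizes in the coordinates of any solution, and so acts as an extra class.

For large $\lambda$ this function oscillates, and its oscillating part has size $O(\lambda^{-r})$ against a $C^r$ test function. A $C^\beta$ source can cancel its own oscillation with amplitude up to about $\lambda^{-(\beta-1)}$. If all $K$ sources of a block do so together, a non-oscillating term of size about $\lambda^{-K(\beta-1)}$ remains. It dominates when $K(\beta-1)<r$, and its shape reveals the sources.

**Corollary 1 (number of classes).** *Let $n\ge2$ and $0<\alpha<1$, with $1/\alpha$ not an integer. The least $m$ for which $1$-identifiable $C^{1+\alpha}$ priors exist is*

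$$
\min\Big\{n-1,\ \Big\lceil \frac{n}{\lfloor1/\alpha\rfloor}\Big\rceil\Big\}.
$$

**Proof.** For $m=n-1$ we have $1+\alpha<2=\beta^*$. For $m\le n-2$ we have $1+\alpha\neq\beta^*$, and $1+\alpha<\beta^*$ holds exactly when $\lceil n/m\rceil\le\lfloor1/\alpha\rfloor$. Apply Theorems 1 and 2. □

## 5 CONCLUSION

For positive densities and $C^r$ diffeomorphisms, Eq. 1 marks how far volume preservation can replace class labels. Infinitely smooth priors need at least $n$ classes, while suitably rough priors need only one. For $C^1$ mixing, the required number rises in steps with the Hölder exponent of the derivative of the densities. These results concern exact population distributions. The borderline case for $m\le n-2$, and the sample size needed to exploit our examples, remain open here.

## A PROOF OF THE UNIDENTIFIABILITY THEOREM

We first construct volume-preserving coordinates in which a sum of univariate functions becomes linear, and then rotate inside its level sets. For $r\ge1$, we use freely that $C^r$ regularity is kept under composition, inversion of diffeomorphisms, and passage from a vector field to its flow.

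### A.1 Lemmas on Volume-Preserving Coordinates

Fix a smooth even function $\varphi_0$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For $j\ge1$ put $\varphi_j(\xi)=\varphi_0(2^{-j}\xi)-\varphi_0(2^{1-j}\xi)$. For $\mathbf j\in\mathbb N_0^N$, let $\Delta_{\mathbf j}$ be the Fourier multiplier $\prod_i\varphi_{j_i}(\xi_i)$ on the torus $\mathbb T^N$. Write $|\mathbf j|=\sum_i j_i$ and $j_*=\max_i j_i$.

We use three standard facts:

- The operators $\Delta_{\mathbf j}$ are uniformly bounded on $L^\infty$.
- In one variable, $\|\Delta_j\phi\|_\infty\le C2^{-\alpha j}\|\phi\|_{C^\alpha}$.
- Bernstein's inequality gives $\|\Delta_{\mathbf j}\phi\|_{C^t}\le C2^{tj_*}\|\Delta_{\mathbf j}\phi\|_\infty$.

For $\alpha>0$, let $\mathcal A$ be the Banach space of continuous functions with

$$
\|\phi\|_{\mathcal A}=\sup_{\mathbf j}2^{\alpha|\mathbf j|}\|\Delta_{\mathbf j}\phi\|_\infty<\infty .
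$$

This is a space of dominating mixed smoothness (see Schmeisser & Triebel, 1987). We include proofs of the properties needed.

**Lemma 1.** *Let $\chi$ be smooth and homogeneous of degree zero on $\mathbb R^N\setminus\{0\}$, with any value at $0$.*

*(a) The $C^\alpha$ functions of a single coordinate embed continuously in $\mathcal A$, and $\mathcal A$ embeds continuously in $C^t$ for $0\le t<\alpha$.*

*(b) $\|\phi\psi\|_{\mathcal A}\le C\|\phi\|_{\mathcal A}\|\psi\|_{\mathcal A}$.*

*(c) The multiplier $\chi(D)$ is bounded on $\mathcal A$.*

*(d) Suppose that, for some $c>0$, every $\xi$ in the support of $\chi$ has at least $K$ coordinates with $|\xi_i|\ge c|\xi|$. Then $\chi(D)\mathcal A\subset C^r$ for $r<K\alpha$.*

**Proof.** (a) The first claim follows from the one-variable estimate and $\Delta_j1=0$ for $j\ge1$. The second follows by summing Bernstein's inequality.

(b) The term $\Delta_{\mathbf j}(\Delta_{\mathbf j'}\phi\cdot\Delta_{\mathbf j''}\psi)$ vanishes unless $\max(j_i',j_i'')\ge j_i-3$ for all $i$. Hence

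$$
\|\Delta_{\mathbf j}(\phi\psi)\|_\infty\le C\|\phi\|_{\mathcal A}\|\psi\|_{\mathcal A}\prod_{i=1}^N\ \sum_{\max(a,b)\ge j_i-3}2^{-\alpha(a+b)}\le C'2^{-\alpha|\mathbf j|}\|\phi\|_{\mathcal A}\|\psi\|_{\mathcal A}.
$$

(c) For $\mathbf j\ne0$, the spectrum of $\Delta_{\mathbf j}\phi$ lies in $2^{j_*-1}\le|\xi|\le\sqrt N\,2^{j_*+1}$. There $\chi$ agrees with the Fourier transform of an $L^1$-normalized dilate of one fixed Schwartz function. So $\|\chi(D)\Delta_{\mathbf j}\phi\|_\infty\le C\|\Delta_{\mathbf j}\phi\|_\infty$. For $\mathbf j=0$ only finitely many frequencies occur.

(d) If $\Delta_{\mathbf j}\chi(D)\phi\ne0$, then at least $K$ of the $j_i$ exceed $j_*-C$. By (c) and Bernstein's inequality, the $C^r$ norm of this term is $O(2^{(r-K\alpha)j_*})$. At most $(j_*+1)^N$ indices share a given value of $j_*$, so the series converges in $C^r$. □

**Lemma 2.** *Let $T(s)=\sum_{i=1}^N\gamma_i(s_i)\in\mathbb R^\rho$ be $C^{1+\alpha}$ near $0$, with $\gamma_i(0)=0$ and $1\le\rho<N$. Suppose $L=DT(0)$ has rank $\rho$, and every nonzero vector in its row space has at least $K$ nonzero entries. If $1\le r<\min\{1+\alpha,K\alpha\}$, there is a local $C^r$ diffeomorphism $\Phi$ near $0$ with $\det D\Phi=1$ and $T=L\Phi$.*

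**Proof.** Let $E$ be the row space of $L$, let $P$ be the orthogonal projection onto $E$, and let $Q=\mathrm{Id}-P$. After applying $(L|_E)^{-1}$, we may assume that $T$ takes values in $E$ and $L=P$.

It suffices to treat $T(\varepsilon s)/\varepsilon$ for one small $\varepsilon>0$. As $\varepsilon\to0$, its summands converge locally in $C^{1+\alpha}$ to their linear parts. After cutting off and periodizing each remainder, we may therefore assume that near $0$

$$
T(s)=Ps+\tau(s),\qquad \tau(s)=\sum_i\tau_i(s_i)\in E,
$$

where $\tau$ is periodic. By Lemma 1(a), $\|D\tau\|_{\mathcal A}$ is as small as we wish.

The $K$-th largest of the numbers $|\xi_i|$ is bounded below on the unit sphere of $E$. So there is a real even $\chi$ as in Lemma 1(d) that equals $1$ on a conic neighborhood of $E\setminus\{0\}$. Set $\chi(0)=1$. Let $S$ be the vector-valued multiplier with symbol

$$
(1-\chi(\xi))\,\frac{Q\xi}{\mathrm i\,|Q\xi|^2},
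$$

taken to be zero on $E$. For real $\phi$, the field $S\phi$ is real, takes values in $E^\perp$, and satisfies $\operatorname{div}S\phi=\phi-\chi(D)\phi$. By Lemma 1(c), the map $\phi\mapsto DS\phi$ is bounded on $\mathcal A$.

We now linearize the Jacobian determinant, following Dacorogna & Moser (1990). Write $\det(\mathrm{Id}+M)=1+\operatorname{tr}M+R(M)$, where all monomials of $R$ have degree at least two. By Lemma 1(b), the map

$$
\phi\mapsto-\operatorname{div}\tau-R(D\tau+DS\phi)
$$

is a contraction of a small ball of real functions in $\mathcal A$. Let $\phi$ be its fixed point, and put $W(s)=s+\tau(s)+S\phi(s)$. Then $PW=T$ near $0$, and

$$
J:=\det DW=1+\operatorname{div}\tau+\phi-\chi(D)\phi+R(D\tau+DS\phi)=1-\chi(D)\phi.\tag{4}
$$

The matrix $DW$ has entries in $\mathcal A\subset C^{r-1}$ and is close to the identity. So $W$ is a local $C^r$ diffeomorphism. By Eq. 4 and Lemma 1(d), its determinant $J$ is *also* $C^r$.

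We can therefore remove $J$ by one integration. Choose a unit vector $e\in E^\perp$, and write points near $W(0)$ as $y+te$ with $y\perp e$. With $t_0=e\cdot W(0)$, define

$$
G(y+te)=y+e\int_{t_0}^t\frac{dt'}{J(W^{-1}(y+t'e))}.
$$

This map is $C^r$, and it satisfies $PG=P$ and $\det DG=1/(J\circ W^{-1})$. Take $\Phi=G\circ W$. □

### A.2 Proof of Theorem 1

Since $n\ge2$, a permuted point-wise map that is the identity outside a compact set is the identity everywhere. So it suffices to construct $h$. The following two cases cover the hypotheses.

**Case 1: $m\le n-2$ and $\beta>\beta^*$.** Put $\alpha=\beta-1$, so that $r<\min\{1+\alpha,K\alpha\}$. Note that $K\ge2$. Let

$$
\gamma_i=(\log p_{1i},\dots,\log p_{mi}),\qquad v_i=\gamma_i'.
$$

No density on $\mathbb R$ is constant, so there is an open box on which all $v_i(s_i)\ne0$. Rank is lower semicontinuous, so we can shrink the box until the rank $\rho(I)$ of $\{v_i(s_i):i\in I\}$ is constant for every $I\subset[n]$. Translate so that the box contains $0$.

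Start with $I=[n]$. As long as deleting fewer than $K$ elements from $I$ can lower its rank, delete them. Let $\rho$ be the final rank. There were at most $m-\rho$ deletions, and $n>(K-1)m$, so

$$
|I|\ge n-(K-1)(m-\rho)\ge(K-1)\rho+1.
$$

Thus $I$ is nonempty and $\rho\ge1$. Moreover $|I|\ge\rho+2$. For $K\ge3$ this follows from the last bound. For $K=2$ it follows from the first bound and $n-m\ge2$.

For each $i\in I$, the span of $\{v_l(s_l):l\in I\}$ is unchanged by removing $v_i$. Hence it does not depend on $s_i$. This holds for all $i\in I$, so the span is a fixed $\rho$-dimensional space, and

$$
T(s_I)=\sum_{i\in I}\big(\gamma_i(s_i)-\gamma_i(0)\big)
$$

takes values in it. By the stopping rule, a nonzero linear functional on this space is nonzero on at least $K$ of the vectors $v_i(0)$, $i\in I$. So Lemma 2 applies and gives $T=L\Phi$.

Extend $\Phi$ by the identity in the coordinates outside $I$, and let $y_0=\Phi(0)$. Since $|I|\ge\rho+2$, the space $\ker L\subset\mathbb R^I$ contains a two-dimensional plane. Let $\theta$ rotate $y-y_0$ in this plane by the angle $\omega(|y-y_0|^2)$, where $\omega$ is a smooth bump at $0$ with small support.

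The map $\theta$ acts as a rotation on each sphere around $y_0$, so it is a smooth volume-preserving diffeomorphism. Let $h=\Phi^{-1}\circ\theta\circ\Phi$, extended by the identity. It preserves $T$ and the coordinates outside $I$, and hence every $p_u$.

**Case 2: $\beta\ge r+1$.** We extend the flow argument of Buchholz et al. (2022), using the vector fields of Nambu (1973).

For each $i$, choose a compact interval on which the maximum of $p_{1i}$ exceeds both endpoint values. Let $B$ be the product of these intervals. Choose $c$ with $\max_{\partial B}p_1<c<\max_Bp_1$. Then $\Omega=\{s\in B:p_1(s)>c\}$ is nonempty and open.

Let $s^0\in\Omega$ maximize the rank $\rho$ of $\nabla p_1,\dots,\nabla p_m$ over $\Omega$. Select $\rho$ of the priors and $n-1-\rho$ linear functions so that their gradients are independent at $s^0$. Let $X$ be the generalized cross product of these $n-1$ gradients.

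The field $X$ is $C^r$ and divergence-free, and $X(s^0)\ne0$. Wherever $X\ne0$ in $\Omega$, the gradients of the selected priors span all the $\nabla p_u$. So $X\cdot\nabla p_u=0$ on $\Omega$ for every $u$.

Take a smooth $\zeta$ supported in $(c,\infty)$ with $\zeta(p_1(s^0))\ne0$. The field $\zeta(p_1)X$, extended by zero outside $\Omega$, is $C^r$, compactly supported and divergence-free, and it conserves every $p_u$. Its flow at a small positive time is the required $h$. □

## B PROOF OF THE IDENTIFIABILITY THEOREM

Call a function *additive* if it is a sum of functions of one coordinate each. For two points $z,z'$ and an index $j$, let $\tilde z,\tilde z'$ be the points obtained by exchanging their $j$-th coordinates. A product of univariate functions satisfies

$$
G(z)G(z')=G(\tilde z)G(\tilde z')\quad\text{for all }z,z',j.\tag{5}
$$

Conversely, if $G>0$ satisfies Eq. 5, then $\log G$ is additive.

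Let $h$ be a solution and $k=h^{-1}$. In class $u$, the density of $z=h(s)$ is $p_u\circ k$. By independence it satisfies Eq. 5 almost everywhere, and by continuity everywhere. For the priors in Eq. 3, each $(H+H_{I_u})\circ k$ is therefore additive. These functions sum to $(m+1)H\circ k$, so

$$
H\circ k\ \text{ and all }\ H_{I_u}\circ k\ \text{ are additive.}\tag{6}
$$

Say that source $i$ is *separated at $z$* if $\nabla k_i(z)$ has exactly one nonzero entry. Since $\nabla k_i$ never vanishes, this is a closed condition on $z$. The position of the nonzero entry is constant on any connected set where the condition holds. If source $i$ is separated everywhere, $k_i$ therefore depends on one coordinate only. Different sources use different coordinates, because $Dk$ is invertible.

### B.1 Lemmas on Separation

**Lemma 3.** *Let $1<\beta<r$ and $H_i(t)=t^2/2+\eta_i(t)$. For generic $\eta$, every $C^r$ diffeomorphism $k$ with $H\circ k$ additive separates all sources everywhere.*

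**Proof.** Fix $b\in(\beta,r)$ and an integer $M\ge\max(r,2)$. For $i\in[n]$ and an integer $\ell\ge1$, consider the set of $\eta$ for which some $\lambda>\ell$ and some smooth $G$ satisfy, on $[-\ell,\ell]^n$,

$$
\|G\|_{C^M}<\lambda^{r-b}/\ell,\qquad \|H-G-\lambda^{-b}\cos(\lambda s_i)\|_\infty<\lambda^{-b}/\ell.\tag{7}
$$

This set is open. To see that it is dense, start from a smooth compactly supported $\eta$ and let $G$ be its function $H$. Add $\lambda^{-b}\cos(\lambda t)$, times a fixed cutoff equal to $1$ on $[-\ell,\ell]$, to $\eta_i$. The change has $C^\beta$ norm $O(\lambda^{\beta-b})$, and Eq. 7 holds for large $\lambda$.

Let $\eta$ lie in all these sets. Suppose that $a=\partial_jk_i(z^0)$ and $a'=\partial_{j'}k_i(z^0)$ are both nonzero, with $j\neq j'$. Fix $t>0$ such that

$$
c=(e^{\mathrm ita}-1)^{M-1}(e^{\mathrm ita'}-1)\ne0.
$$

Let $\lambda\to\infty$ along the values given by Eq. 7 as $\ell\to\infty$. Let $\mathcal D$ be the composition of $M-1$ forward differences with step $te_j/\lambda$ and one with step $te_{j'}/\lambda$. It annihilates the additive function $H\circ k$.

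Near $z^0$ we have $\mathcal D(G\circ k)=O(\lambda^{-r}\|G\|_{C^M})=o(\lambda^{-b})$. So Eq. 7 gives $\mathcal D\cos(\lambda k_i)\to0$ uniformly near $z^0$.

On the other hand, for $|z-z^0|=O(1/\lambda)$, continuity of $\nabla k_i$ gives

$$
\mathcal D\cos(\lambda k_i)(z)=\operatorname{Re}\big(c\,e^{\mathrm i\lambda k_i(z)}\big)+o(1).
$$

Since $a\ne0$, some such $z$ makes the real part equal to $|c|$. This is a contradiction. □

The next lemma is the main step. It allows densities that are smoother than the mixing function.

**Lemma 4.** *Let $H_l=H_l^0+w_l\eta_l$, where $H_l^0$ and $w_l$ are fixed smooth functions. Let $\beta>1$, and let $I\subset[n]$ be nonempty with $|I|(\beta-1)<r$. For generic $\eta$, the following holds for every volume-preserving $C^r$ diffeomorphism $k$ and every point $z^0$. If*

*(i) $H_I\circ k$ is additive near $z^0$, and*

*(ii) $w_lH_l'\ne0$ at $k_l(z^0)$ for all $l\in I$,*

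*then every source in $I$ is separated at $z^0$.*

**Proof.** *Step 1: the generic set.* Let $B=\prod_{l=1}^n B_l$ be a compact box with rational endpoints such that $w_l$ has no zero on $B_l$ for $l\in I$. Let $O_B$ be the open set of $\eta$ for which $H_l'$ has no zero on $B_l$ for $l\in I$. Define

$$
\|F\|_*=\sup\Big\{\Big|\int F\phi\Big|:\ \operatorname{supp}\phi\subset B,\ \|\phi\|_{C^r}\le1\Big\}.
$$

Fix $i\in I$, one of the two functions $F=e^{s_i}$ and $F=1+e^{s_i}$, and an integer $\ell\ge1$. Let $U$ be the open set of $\eta$ such that

$$
\|c\,e^{\mathrm i\lambda H_I}-F\|_*<1/\ell\quad\text{for some }\lambda\in\mathbb R,\ c\in\mathbb C.\tag{8}
$$

Step 2 shows that $O_B\subset\overline U$. Hence $U\cup(\mathcal X^n\setminus\overline{O_B})$ is open and dense. Our generic set is the intersection of these countably many sets.

*Step 2: density.* It suffices to approximate a smooth compactly supported $\eta\in O_B$. Put $\kappa=|I|$, fix $b\in(\beta-1,r/\kappa)$, and let $\delta=\lambda^{-b}$.

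For $l\in I$, choose real $a_l\in C_c^\infty(\{w_l\ne0\})$ with $a_i=F$ on $B_i$ and $a_l=1$ on $B_l$ for $l\ne i$. Replace $H_l$ by

$$
\widetilde H_l=H_l+2\delta\lambda^{-1}a_l\cos(\lambda H_l).
$$

The corresponding change in $\eta_l$ is smooth and compactly supported. Its $C^\beta$ norm is $O(\lambda^{\beta-1-b})$, which tends to zero. Moreover,

$$
e^{\mathrm i\lambda\widetilde H_I}=e^{\mathrm i\lambda H_I}\exp\Big(\mathrm i\delta\sum_{l\in I}a_l\big(e^{\mathrm i\lambda H_l}+e^{-\mathrm i\lambda H_l}\big)\Big).
$$

Expand the last factor in $\delta$ through order $\kappa$. The remainder is uniformly $O(\delta^{\kappa+1})$. The expansion consists of finitely many terms

$$
\delta^d A(s)\exp\Big(\mathrm i\lambda\sum_{l\in I}\nu_lH_l(s_l)\Big),\qquad 0\le d\le\kappa,\quad \nu\in\mathbb Z^I,
$$

with $A$ smooth and independent of $\lambda$.

To obtain $\nu=0$, one must use a factor $e^{-\mathrm i\lambda H_l}$ for every $l\in I$. So the terms with $\nu=0$ add up to $(\mathrm i\delta)^\kappa\prod_la_l$, which equals $(\mathrm i\delta)^\kappa F$ on $B$.

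If some $\nu_l\ne0$, use $H_l(s_l)$ as the variable of integration on $B_l$. This is a smooth change of variable that does not depend on $\lambda$. The Fourier transform of a $C^r$ function with fixed compact support is $O(\lambda^{-r})$ times its $C^r$ norm. So the term has $\|\cdot\|_*$ norm $O(\lambda^{-r})$. Altogether,

$$
\big\|(\mathrm i\delta)^{-\kappa}e^{\mathrm i\lambda\widetilde H_I}-F\big\|_*=O\big(\lambda^{-b}+\lambda^{\kappa b-r}\big)\to0.
$$

This proves $O_B\subset\overline U$.

*Step 3: separation.* Let $\eta$ be generic. By (ii), there is a box $B$ as above with $k(z^0)$ in its interior and $\eta\in O_B$. So Eq. 8 holds for all $i$, $F$ and $\ell$, say with $\lambda_\ell$ and $c_\ell$. Choose an open box $Z\ni z^0$ on which $H_I\circ k$ is additive and for which $k(Z)\subset B$.

The functions $G_\ell=c_\ell e^{\mathrm i\lambda_\ell H_I\circ k}$ are products of univariate functions on $Z$. For $\psi\in C_c^\infty(Z)$,

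$$
\int(G_\ell-F\circ k)\,\psi\,dz=\int\big(c_\ell e^{\mathrm i\lambda_\ell H_I}-F\big)\,(\psi\circ k^{-1})\,ds\to0.
$$

Volume preservation is used here: no Jacobian factor appears, so the test function on the right is $C^r$.

Now let $\psi$ and $\psi'$ each be a product of univariate test functions. The number $\int G_\ell\psi\cdot\int G_\ell\psi'$ is unchanged when their $j$-th factors are exchanged. This identity passes to the limit. Letting the test functions concentrate at points shows that $F\circ k$ satisfies Eq. 5 on $Z$.

Thus both $G=e^{k_i}$ and $1+G$ satisfy Eq. 5. Subtracting the two identities gives $G(z)+G(z')=G(\tilde z)+G(\tilde z')$. Two pairs with equal sums and equal products coincide, so $G(z)\in\{G(\tilde z),G(\tilde z')\}$.

Take $z=z^0$ and $z'=z^0+te_j+te_{j'}$ with $j'\ne j$. For all small $t$ we get

$$
k_i(z^0)\in\{k_i(z^0+te_j),\ k_i(z^0+te_{j'})\}.
$$

Hence $\partial_jk_i(z^0)$ and $\partial_{j'}k_i(z^0)$ cannot both be nonzero. □

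### B.2 A Lemma in the Plane

For $m=n-1$ we need two sources that are identified by one class for all $\beta<r+1$. We give one of them a flat top, so that Lemma 4 applies to the other alone.

Let $H_1$ be smooth, zero on $[-1,1]$ and equal to $t^2$ for large $|t|$, with $tH_1'(t)>0$ for $|t|>1$. Let

$$
H_2(t)=\frac{t^2}{2}+\frac{t^2}{1+t^2}\,\eta_2(t),\qquad |\eta_2|,|\eta_2'|<\frac13 .
$$

Then $H_2(0)=0$ and $tH_2'(t)>0$ for $t\ne0$. For $1<\beta<r+1$, choose such an $\eta_2\in\mathcal X$ for which Lemma 4 holds with $n=2$ and $I=\{2\}$.

**Lemma 5.** *Let $\sigma$ be a $C^r$ diffeomorphism of $\mathbb R^2$ with constant Jacobian determinant. Suppose*

$$
F_1(\sigma_1(s))+F_2(\sigma_2(s))=H_1(s_1)+H_2(s_2)\tag{9}
$$

*for some functions $F_1,F_2$. Then $\sigma$ is a point-wise affine map followed by a permutation.*

**Proof.** We freely compose $\sigma$ with maps of the asserted form. The $F_j$ are $C^1$, and we may assume $\min F_j=0$ and $|\det D\sigma|=1$. Let $\Sigma=[-1,1]\times\mathbb R$.

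*Step 1: the form of $\sigma$ on $\Sigma$.* On $\Sigma$ we have $H_1=0$. Apply Lemma 4 to $k=\sigma^{-1}$ at the points $\sigma(s)$ with $|s_1|<1$ and $s_2\ne0$. By continuity, source 2 is separated on all of the connected set $\sigma(\Sigma)$. After permuting and reflecting the outputs, we have $\det D\sigma=1$ and

$$
\sigma(s)=\big(s_1/\varphi'(s_2)+\psi(s_2),\ \varphi(s_2)\big)\quad\text{on }\Sigma,\qquad\varphi'>0.
$$

The segment $[-1,1]\times\{t\}$ is mapped onto a segment $A_t\times\{\varphi(t)\}$. By Eq. 9, $F_1$ is constant on $A_t$. The intervals for nearby $t$ overlap, so this constant does not depend on $t$. Its value at $t=0$ is zero. Hence $F_2\circ\varphi=H_2$. Since $H_2\to\infty$ at both ends, $\varphi$ maps onto $\mathbb R$.

Comparing zero sets in Eq. 9 gives $\{F_1=0\}=A_0$. By an area-preserving point-wise affine map, arrange that $A_0=[-1,1]$ and $\varphi(0)=0$. Then $\sigma(\Sigma)\subset\Sigma$.

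*Step 2: $\sigma$ is the identity on $\Sigma$.* The function $1/\varphi'(t)=\sigma_1(1,t)-\sigma_1(0,t)$ is $C^r$. So $\Theta(s)=(s_1/\varphi'(s_2),\varphi(s_2))$ is an area-preserving $C^r$ diffeomorphism of the plane. Put $\hat k=\Theta^{-1}\circ\sigma$. On $\sigma^{-1}(\operatorname{int}\Sigma)$,

$$
H_2(\hat k_2(s))=F_2(\sigma_2(s))=H_1(s_1)+H_2(s_2).
$$

Suppose $\sigma(\Sigma)\ne\Sigma$. Since $\sigma(\Sigma)$ is closed, the open set $\sigma^{-1}(\operatorname{int}\Sigma)$ then contains a point with $|s_1|>1$ and $s_2\ne0$. There the right side has two nonzero partial derivatives. Hence $\hat k_2\ne0$ at that point, and $\nabla\hat k_2$ has two nonzero entries. This contradicts Lemma 4 applied to $\hat k$.

So $A_t=[-1,1]$ for all $t$. It follows that $\sigma=\mathrm{id}$ on $\Sigma$ and $F_2=H_2$.

*Step 3: $\sigma$ is the identity everywhere.* The map $\sigma$ now preserves the half-plane $s_1>1$. By Eq. 9, area preservation and $F_2=H_2$,

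$$
\int_1^\infty e^{-\lambda F_1}=\int_1^\infty e^{-\lambda H_1}\quad\text{for all }\lambda>0.
$$

By uniqueness of the Laplace transform, $F_1$ and $H_1$ have sublevel sets of equal length in $[1,\infty)$. If $F_1'(t)=0$ for some $t>1$, then $\sigma^{-1}(t,0)$ would be a critical point of $H_1+H_2$ outside $\Sigma$, and there is none. So both functions are increasing on $[1,\infty)$, and they agree there. The same holds on $(-\infty,-1]$.

Thus $\sigma$ preserves oriented area and $H_1+H_2$. It therefore preserves the field $(H_2',-H_1')$. Each positive level set of $H_1+H_2$ is a single closed $C^1$ curve, because the radial derivative is positive there. On this curve the field is continuous, tangent and nowhere zero, so it defines a time parameter. The map $\sigma$ acts as a shift of this parameter. The curve meets $\Sigma$, so the shift is zero. The zero level set lies in $\Sigma$, and hence $\sigma=\mathrm{id}$. □

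### B.3 Proof of Theorem 2

**Case 1: $m\le n-2$.** If $\beta<r$, Eq. 6 and Lemma 3 show that every solution separates all sources everywhere.

Otherwise $K(\beta-1)<r$. Apply Lemma 4 to every block, with $H_l^0=t^2/2$ and $w_l=1$. For each rational interval, the set of $\eta$ for which $H_l'$ vanishes on that interval is closed and nowhere dense. So, for generic $\eta$, condition (ii) holds on a dense set of points. Condition (i) is Eq. 6. Every solution therefore separates all sources on a dense set, and hence everywhere. It is thus point-wise up to a permutation.

**Case 2: $m=n-1$.** Use Eq. 3 with the blocks $\{1,2\},\{3\},\dots,\{n\}$. Take $H_1,H_2$ from Section B.2. For $i\ge3$, take $H_i=t^2/2+\eta_i$ with $(\eta_3,\dots,\eta_n)$ generic.

Let $h$ be a solution. Since $\beta-1<r$, the argument of Case 1 separates the sources $i\ge3$ everywhere. After permuting the outputs, $h_i$ depends only on $s_i$ for $i\ge3$. For fixed $(s_3,\dots,s_n)$, the map $\sigma=(h_1,h_2)$ is then a diffeomorphism of the plane with constant Jacobian determinant.

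By Eq. 6, $H_{\{1,2\}}\circ k=\sum_jF_j(z_j)$. On every slice with $z_3,\dots,z_n$ fixed, its minimum is zero. So $F_3+\dots+F_n$ is constant, and Eq. 9 holds on all slices with the same $F_1,F_2$.

By Lemma 5, each slice map is point-wise affine up to a permutation. Any two of them differ by a map of this form that preserves $H_1+H_2$. Such a map preserves the zero set $[-1,1]\times\{0\}$ and the areas of sublevel sets, so it can only change signs. The slice maps vary continuously within a finite set, so they all coincide. Hence $h$ is point-wise up to a permutation. □
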